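# Differential privacy and asymptotic minimax estimation over spheres of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax risk, constant included, for private estimation of a $d$-dimensional regression parameter over a sphere. The predictors and errors are Gaussian and $d\to\infty$. For a trusted curator subject to Gaussian or concentrated differential privacy, we treat every privacy level and every sequence with $d/n\to0$. The risk is then the non-private risk at a reduced sample size, which is given by Huber's equation from robust statistics. Under local differential privacy, we find the limiting risks of non-interactive and of sequential protocols at every fixed privacy level. The risk of arbitrary interactive protocols is bounded below by the Marčenko–Pastur formula for ridge regression, evaluated at an effective sample size, and this bound becomes sharp as the privacy parameter grows. Consequently, the sample sizes needed by the three kinds of protocol can differ by unbounded factors.

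## 1. Introduction

Suppose that each of $n$ individuals holds one observation $z_i=(x_i,y_i)$ from the linear model

$$y_i=x_i^T\beta+\epsilon_i,\qquad x_i\sim N(0,I_d),\quad \epsilon_i\sim N(0,1),$$

where all predictors and errors are independent. Write $D=(z_1,\dots,z_n)$, $X=(x_1,\dots,x_n)^T$ and $\epsilon=(\epsilon_1,\dots,\epsilon_n)^T$.

Dicker (2016) found the minimax risk for estimating $\beta$ over the sphere $S^{d-1}(\tau)=\{\beta:\|\beta\|=\tau\}$ as $d\to\infty$. When $d/n\to0$, it is equivalent to $R^0(\tau,d/n)$, where

$$R^0(\tau,\rho)=\frac{\rho\tau^2}{\rho+\tau^2}.$$

When $d/n\to\rho\in(0,\infty)$, it converges to the limiting risk $R_r(\tau,\rho)$ of ridge regression. This quantity comes from the Marčenko–Pastur law and is the positive solution of

$$\frac1R=\frac1{\tau^2}+\frac1{\rho(1+R)}.\tag{1}$$

We study the same problem when the observations must be kept private.

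### 1.1. Statement of problem

Fix $\tau>0$. For a class of randomized procedures, the minimax risk is

$$r(\tau)=\inf_{\hat\beta}\ \sup_{\beta\in S^{d-1}(\tau)}E_\beta\|\hat\beta-\beta\|^2 .$$

*The central model.* A curator sees $D$ and releases $M(D)$. Data sets are neighbors if they differ in one observation. The mechanism $M$ is $\mu$-Gaussian differentially private ($\mu$-GDP) if, for all neighbors $D,D'$, testing $M(D)$ against $M(D')$ is at least as hard as testing $N(0,1)$ against $N(\mu,1)$ (Dong, Roth and Su, 2022). If a statistic moves by at most $\Delta$ between neighbors, then adding $N(0,\Delta^2\mu^{-2}I_d)$ noise makes it $\mu$-GDP. We write $r_{\rm cen}(\tau)$ for the minimax risk over $\mu$-GDP estimators.

The $\mu$-GDP property implies $(\mu^2/2)$-zero-concentrated differential privacy (Bun and Steinke, 2016), which in turn implies

$$\mathrm{KL}\{M(D)\,\|\,M(D')\}\le\mu^2/2\quad\text{for all neighbors }D,D'.\tag{2}$$

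*The local model.* The individuals publish randomized messages. Each message depends on the speaker's own observation, on earlier messages and on public randomness. Given the data, the transcript $\Pi$ therefore has a density of the form

$$\prod_{i=1}^nq_i(\pi,z_i)\tag{3}$$

with respect to a fixed measure. It is *$\alpha$-private* if $q_i(\pi,z)\le e^\alpha q_i(\pi,z')$ for all $i,\pi,z,z'$. After rescaling, we may assume that $1\le q_i\le e^\alpha$.

In a *fully interactive* protocol, individuals may speak in any order and any finite number of times. In a *sequential* protocol, they speak once each, in the order $1,\dots,n$. A *non-interactive* protocol is a sequential one in which no message depends on the others. The minimax risks are denoted by $r_{\rm full}(\tau)\le r_{\rm seq}(\tau)\le r_{\rm non}(\tau)$.

### 1.2. Overview of results

Each model has an effective ratio $\rho$ of dimension to sample size, and the asymptotic minimax risk $R$ solves a scalar equation. The functions $p$ and $c$ are defined in Sections 2.1 and 3.1.

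| Model | $\rho$ | $1/R-1/\tau^2$ equals |
|---|---|---|
| Central | $d/\{np(\kappa)\}$, with $\kappa=4d/(n\mu^2)$ | $1/\rho$ |
| Local, non-interactive | $d^2/\{nc(\alpha)\}$ | $1/\{\rho(1+\tau^2)\}$ |
| Local, sequential | $d^2/\{nc(\alpha)\}$ | $1/\rho-\log(\tau^2/R)$ |
| Local, fully interactive, $\alpha\to\infty$ | $d^2/\{nc(\alpha)\}$ | $1/\{\rho(1+R)\}$ |

The rows have a common interpretation. An observation is used through its residual from a pilot estimate, and the error of the pilot adds to the noise variance. A curator can use an accurate pilot without publishing it. An individual can use only what is public: nothing, the current estimate, or the final estimate, depending on the kind of protocol.

*Section 2: The central model.* We prove a sharp bound on the Fisher information of any private mechanism and construct estimators that attain it.

*Section 3: The local model.* All three lower bounds follow from one information inequality. We also compare the sample sizes that the three kinds of protocol require.

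Proofs are collected in the Appendices.

### 1.3. Relationship to existing work

Minimax rates for private estimation are well studied. See Cai, Wang and Zhang (2021) for regression in the central model, and Duchi, Jordan and Wainwright (2018) and Duchi and Rogers (2019) for the local model. Bounds on the trace of the Fisher information were combined with the van Trees inequality by Barnes, Chen and Özgür (2020) and by Cai, Chakraborty and Vuursteen (2024). Our lower bounds start from that idea and from the score-correlation argument of Cai, Wang and Zhang. These works determine the risk up to constant or logarithmic factors.

Sharp constants are known in several other settings:

- Smith (2011) and Chen et al. (2026) recover the non-private constant when the cost of privacy is of lower order.
- Dong, Su and Zhang (2021) and Nikolov and Tang (2024) study the optimality of Gaussian noise among noise-addition or unbiased mechanisms.
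- Dwork, Tankala and Zhang (2024) compute the exact errors of particular private regression algorithms.
- In the local model, Ye and Barg (2019) treat discrete distributions and Steinberger (2024) treats parameters of fixed dimension. Asi, Feldman and Talwar (2022) prove that the randomizer of Bhowmick et al. (2018) is optimal for unbiased, non-interactive averaging of unit vectors. Our randomizers are modeled on its Gaussian version.

To our knowledge, the minimax constant for regression of growing dimension was not known in either model when privacy affects the leading term.

Joseph et al. (2019) separate sequential from fully interactive protocols using a specially constructed problem. Butucea, Rohde and Steinberger (2023) separate sequential from non-interactive protocols for quadratic functionals. Corollary 1 exhibits both kinds of separation in ordinary linear regression.

Several ingredients are borrowed. The clipping level in Section 2 solves the equation of Huber (1964), which is also related to Hampel's (1974) bounded-influence problem. Avella-Medina (2021) uses bounded influence for privacy. One of our estimators combines regression depth (Rousseeuw and Hubert, 1999) with the formula for the Steiner point, which Ben-Eliezer, Mikulincer and Zadik (2022) used in private estimation. The recursions behind our local upper bounds are familiar from approximate message passing and its streaming versions (Bayati and Montanari, 2011; Manoel et al., 2017). Like Dicker, we use the identity of Brown (1971) to pass between Bayes risk and Fisher information.

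### 1.4. Assumptions and limitations

The radius, the error variance and the predictor covariance are taken as known. Privacy holds for all data sets, whether or not they follow the model.

We do not determine the central constant when $d/n$ has a positive limit, or under pure or approximate differential privacy. For fully interactive protocols with fixed $\alpha$, we have upper and lower bounds but no exact limit. The estimator based on regression depth is not claimed to be computationally efficient.

Throughout, $Z,Z_1,Z_2$ are independent standard normal variables, $\varphi$ is their density, and $\psi_a(z)=\max\{-a,\min(z,a)\}$. For matrices, $\|\cdot\|$ is the operator norm. Constants $C$ may depend on parameters that are held fixed.

## 2. The central model

### 2.1. Asymptotic minimax risk

Let $\kappa=4d/(n\mu^2)$. Define $a=a(\kappa)>0$ and $p=p(\kappa)$ by

$$E(|Z|-a)_+=\kappa a,\qquad p=P(|Z|\le a).$$

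Stein's lemma gives

$$p=E\{Z\psi_a(Z)\}=E\psi_a(Z)^2+\kappa a^2.\tag{4}$$

We have $p\to1$ as $\kappa\to0$ and $p\sim2/(\pi\kappa)$ as $\kappa\to\infty$. Hence $1/p\asymp1+\kappa$.

**Theorem 1.** *Suppose that $d\to\infty$ and $d/n\to0$, and let $\mu>0$ depend on $d$ arbitrarily. Then*

$$\frac{r_{\rm cen}(\tau)}{R^0[\tau,\ d/\{np(\kappa)\}]}\to1 .$$

*The same holds if $\mu$-GDP is replaced by $(\mu^2/2)$-zero-concentrated differential privacy or by (2).*

Thus privacy leaves a fraction $p(\kappa)$ of the sample; for example, $p(1)\approx0.34$. Privacy is free to first order when $\mu^2\gg d/n$. When $\mu^2\ll d/n$, the effective ratio is asymptotic to $2\pi d^2/(n\mu)^2$.

### 2.2. The information in a private release

The score of the law of $M$ is $E_\beta(X^T\epsilon\mid M)$. Let $I(\beta)$ be its expected squared norm, which is the trace of the Fisher information.

**Proposition 1.** *Under the conditions of Theorem 1, uniformly over $\beta$ and over mechanisms satisfying (2),*

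$$I(\beta)\le\{1+o(1)\}\,nd\,p(\kappa)+o(d^2).$$

The proof splits each error into a clipped part and an excess. The clipped part is controlled by the sampling variance of the release, and the excess by its variance given the data. These two variances add up to the total variance, which makes the bound sharp.

### 2.3. An estimator with optimal sensitivity

If $n\mu/d\to\infty$, a consistent private pilot exists, and one noisy Huber step attains the bound. If $n\mu/d$ is bounded, there is no such pilot. We then need a consistent statistic whose sensitivity has the optimal constant on every data set.

With $\operatorname{sgn}(0)=1$, define

$$\Phi_D(b)=\sup_{\|w\|=1}\frac1n\sum_{i=1}^n\operatorname{sgn}(x_i^Tw)\operatorname{sgn}(y_i-x_i^Tb).$$

For $\eta>0$, put $L_\eta=\pi\eta(1+\eta)/\arctan(2\eta)$ and

$$h_D(u)=\inf_{\|b\|\le\tau}\{\max(u^Tb,-\eta)+L_\eta\Phi_D(b)\},\qquad \tilde\beta_\eta(D)=E_u\nabla h_D(u),$$

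where $u$ is uniform on the unit ball. The function $h_D$ is $\tau$-Lipschitz, so its gradient exists almost everywhere. Note that $L_\eta\to\pi/2$ as $\eta\to0$.

**Proposition 2.** *Fix $\eta>0$.*

*(a) For all neighbors, $\|\tilde\beta_\eta(D)-\tilde\beta_\eta(D')\|\le\Delta$, where $\Delta\sim(2L_\eta/n)\sqrt{2d/\pi}$ as $d\to\infty$.*

*(b) If $\|\beta\|\le\tau$, then*

$$(E_\beta\|\tilde\beta_\eta-\beta\|^4)^{1/4}\le C\sqrt{d/n}+2\tau P_u(|u^T\beta|\ge\eta/2).$$

The last term tends to zero as $d\to\infty$, and it vanishes if $\eta>2\tau$.

## 3. The local model

### 3.1. The information in one observation

Let $\mathcal L_\al{}$ denote the following set, written $\mathcal L_\alpha$: the probability densities $L$ with respect to $N(0,I_2)$ that satisfy $\operatorname{ess\,sup}L\le e^\alpha\operatorname{ess\,inf}L$. This set is compact and metrizable in the weak topology of $L^2$, and the functional

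$$\theta(L)=E\{Z_1Z_2L(Z_1,Z_2)\}$$

is continuous on it. Call a probability measure $\varpi$ on $\mathcal L_\alpha$ *balanced* if the second coordinate is standard normal under the mixture $\int L\,d\varpi(L)$. Define

$$c(\alpha)=\max_{\varpi\text{ balanced}}\int\theta(L)^2\,d\varpi(L).\tag{5}$$

The maximum exists by compactness. One may think of $L$ as the posterior density, given a message, of one projection of the predictor and of the standardized residual. The problem (5) does not involve $d$, $n$ or $\tau$.

**Proposition 3.** *For all $\alpha>0$,*

$$\frac4{\pi^2}\tanh^2(\alpha/2)\le c(\alpha)\le\min\Big\{\frac{(e^\alpha-1)^2}{\pi^2},\,2\alpha\Big\}.$$

*Moreover, $c(\alpha)\sim\alpha^2/\pi^2$ as $\alpha\to0$ and $c(\alpha)\sim2\alpha$ as $\alpha\to\infty$.*

### 3.2. Asymptotic minimax risk

Let $R_s(\tau,\rho)$ be the positive solution of

$$\frac1R+\log\frac{\tau^2}R=\frac1{\tau^2}+\frac1\rho .$$

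In the next two theorems, limits in $d$ are taken with $\alpha$ fixed and

$$d\to\infty,\qquad \frac{d^2}{nc(\alpha)}\to\rho\in(0,\infty).\tag{6}$$

**Theorem 2.** *For every $\alpha>0$,*

$$\lim r_{\rm non}(\tau)=R^0\{\tau,\rho(1+\tau^2)\},\qquad \lim r_{\rm seq}(\tau)=R_s(\tau,\rho),$$

*and*

$$\liminf r_{\rm full}(\tau)\ge R_r(\tau,\rho).$$

**Theorem 3.** *For every $\rho\in(0,\infty)$,*

$$\lim_{\alpha\to\infty}\ \limsup_{d\to\infty}\ r_{\rm full}(\tau)=R_r(\tau,\rho).$$

So the ridge formula (1) governs interactive private estimation, with $n$ replaced by $nc(\alpha)/d$. This happens even though $n\asymp d^2$ and the spectrum of $n^{-1}X^TX$ collapses to a point. Solving the three equations for $1/\rho$ gives the following comparison.

**Corollary 1.** *Let $0<R<\tau^2$. The limiting value of $nc(\alpha)/d^2$ at which the minimax risk equals $R$ is*

$$(1+\tau^2)\Big(\frac1R-\frac1{\tau^2}\Big),\qquad \frac1R-\frac1{\tau^2}+\log\frac{\tau^2}R,\qquad (1+R)\Big(\frac1R-\frac1{\tau^2}\Big)$$

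*for non-interactive, sequential and fully interactive protocols, respectively. The third expression is a lower bound for every $\alpha$ and is attained as $\alpha\to\infty$.*

For $R=1$ and large $\tau$, these values are asymptotic to $\tau^2$, $\log\tau^2$ and $2$. Each additional form of interaction can therefore save an unbounded factor, provided in the last case that $\alpha$ is large. On the other hand, as $R\to0$ the last two expressions are equivalent. In that limit, sequential protocols are optimal among all protocols for every $\alpha$.

### 3.3. An information inequality

The ordinary Fisher information is too large to yield Theorem 2. Messages can reveal the distance from $\beta$ to a public estimate very precisely. This inflates the trace of the information without helping estimation, so we smooth it away.

Let $\beta$ be uniform on $S^{d-1}(\tau)$ and put $t=1/\log d$. Let $Y=\beta+(t/d)^{1/2}\zeta$, where $\zeta\sim N(0,I_d)$ is independent of everything else. With $f(\cdot\mid\Pi)$ the conditional density of $Y$, define

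$$J(\Pi)=d^{-2}E\|\nabla\log f(Y\mid\Pi)\|^2 .$$

Any estimator based on $\Pi$ satisfies $E\|\hat\beta-Y\|^2=E\|\hat\beta-\beta\|^2+t$. The Cramér–Rao inequality for $Y$ therefore gives

$$E\|\hat\beta-\beta\|^2\ge1/J(\Pi)-t.\tag{7}$$

Write $\Lambda(j)=j/(1+j)$.

**Theorem 4.** *Assume (6), and let $\Pi$ be an $\alpha$-private transcript. Suppose that the individuals who speak are divided into a fixed number $K$ of groups $I_1,\dots,I_K$, each of size comparable to $n$. For each $k$, let $\Pi_k$ be a function of $\Pi$ that is itself an $\alpha$-private transcript and has the same factors $q_i$ in (3) for $i\in I_k$. Then*

$$J(\Pi)\le\frac1{\tau^2}+\frac{c(\alpha)}{d^2}\sum_{k=1}^K|I_k|\,\Lambda\{J(\Pi_k)\}+o(1).$$

Since $\Lambda(j)=1/(1+1/j)$, a group is no more informative than if its noise variance were increased by $1/J(\Pi_k)$, the lower bound on the error at the time it finishes speaking.

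## Appendix A

This appendix proves the results of Section 2. Lemmas D.1 and D.2 are in Appendix D.

**Proof of Proposition 1.** By passing to subsequences, we may assume that either $\kappa\to0$ or $\inf\kappa>0$. In the first case, the bound $I(\beta)\le E\|X^T\epsilon\|^2=nd$ suffices. In the second case, $\mu\to0$, $a$ is bounded, and $\kappa a=E(|Z|-a)_+$ is bounded away from zero.

Fix $\beta$ and let $S=E_\beta(X^T\epsilon\mid M)$. Let $m(D)$ and $\Sigma(D)$ be the mean and covariance of $S$ given $D$. Put $s^2=E\|m(D)\|^2$ and $v^2=E\operatorname{tr}\Sigma(D)$, so that $I(\beta)=s^2+v^2$.

Let $B=(n/d)^{1/8}$, $g=\psi_B-\psi_a$ and $g_i=g(\epsilon_i)$. Since $I(\beta)=E\{m(D)^TX^T\epsilon\}$, the Cauchy–Schwarz inequality gives

$$I(\beta)\le s\,[nd\,E\{Z-g(Z)\}^2]^{1/2}+\sum_iE\{g_ix_i^Tm(D)\}.\tag{8}$$

For large $n/d$, we have $E|g(Z)|\le\kappa a$ and $E\{Z-g(Z)\}^2=E\psi_a(Z)^2+o(d/n)$.

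Let $f,f'$ be the output densities for two neighbors. Comparing the logarithmic and arithmetic means and using (2),

$$\delta:=\int\frac{(f-f')^2}{2(f+f')}\le\frac14\int(f-f')\log\frac f{f'}\le\frac{\mu^2}4 .$$

Suppose that a statistic has means $b,b'$ and variances $w,w'$ under $f,f'$. Cauchy–Schwarz under $(f+f')/2$ gives

$$\frac{(b-b')^2}4\le\delta\Big\{\frac{w+w'}2+\frac{(b-b')^2}4\Big\}.$$

Hence

$$\frac{|b-b'|}2\le\mu_*\Big(\frac{w+w'}2\Big)^{1/2},\qquad\mu_*=\frac{\mu/2}{(1-\mu^2/4)^{1/2}}.\tag{9}$$

Let $D^i$ be obtained from $D$ by replacing $z_i$ with $(-x_i,-x_i^T\beta+\epsilon_i)$. This operation is an involution that preserves the law of $D$. Therefore

$$E\{g_ix_i^Tm(D)\}=\tfrac12E[g_ix_i^T\{m(D)-m(D^i)\}].$$

Apply (9) to the statistic $x_i^TS$, sum over $i$, and use Cauchy–Schwarz and the same symmetry. With $W=\sum_i|g_i|x_ix_i^T$, we obtain

$$\sum_iE\{g_ix_i^Tm(D)\}\le\mu_*(n\kappa a)^{1/2}[E\{\|W\|\operatorname{tr}\Sigma(D)\}]^{1/2}.\tag{10}$$

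Lemma D.1 with $\lambda=\sqrt{nd}$ and Hoeffding's inequality show that

$$\|W\|\le n\{\kappa a+C(d/n)^{1/8}\}$$

outside an event of probability at most $3e^{-\sqrt n}$. The fourth moments of $\|W\|$ and $\|S\|$ are bounded by polynomials in $n$, so this event contributes $o(1)$ to (10). Thus (10) is at most $\{1+o(1)\}(n\mu/2)\kappa a\,v+o(1)$.

Insert this in (8) and use $s^2+v^2=I(\beta)$. It follows that

$$I(\beta)\le nd\,E\psi_a(Z)^2+\{1+o(1)\}\frac{n^2\mu^2}4\kappa^2a^2+o(d^2).$$

Since $n^2\mu^2/4=nd/\kappa$, the result follows from (4). ∎

**Proof of Proposition 2.** Let $\sigma$ be the uniform probability on the unit sphere. By the divergence theorem,

$$\tilde\beta_\eta(D)=d\int u\,h_D(u)\,d\sigma(u).$$

Changing one observation changes $\Phi_D$ by at most $2/n$ and $h_D$ by at most $2L_\eta/n$. Part (a) follows with $\Delta=(2L_\eta/n)\,d\int|u_1|\,d\sigma$, because $d\int|u_1|\,d\sigma\sim\sqrt{2d/\pi}$.

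For part (b), the Gaussian arcsine formula gives

$$\sup_{\|w\|=1}E\{\operatorname{sgn}(x^Tw)\operatorname{sgn}(y-x^Tb)\}=\frac2\pi\arctan\|b-\beta\|.$$

Let $\Xi=\sup_b\big|\Phi_D(b)-(2/\pi)\arctan\|b-\beta\|\big|$. The products of signs are determined by symmetric differences of two half-spaces, a class of VC dimension $O(d)$. For a class of VC dimension $v$, the expected uniform deviation is $O(\sqrt{v/n})$ (Vershynin, 2018, Theorem 8.3.23). Together with the bounded differences inequality, this gives $E\Xi^4\le C(d/n)^2$.

By concavity and the choice of $L_\eta$,

$$(2L_\eta/\pi)\arctan r\ge(1+\eta)\min(r,2\eta)\quad\text{for all }r\ge0.$$

Suppose that $r_0:=2L_\eta\Xi/\eta<\eta/2$, and consider the open set where $\|u\|<1$ and $|u^T\beta|<\eta/2$. In the definition of $h_D(u)$, it suffices to consider points $b$ at which the objective is no larger than at $\beta$. For such a point, with $r=\|b-\beta\|$,

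$$(1+\eta)\min(r,2\eta)\le u^T\beta-\max(u^Tb,-\eta)+2L_\eta\Xi\le\min(r,2\eta)+2L_\eta\Xi .$$

Hence $r\le r_0$. For every $b$ with $r\le r_0$ we have $u^Tb>-\eta$. So on this open set, $h_D(u)-u^T\beta$ is an infimum of a fixed family of affine functions with slopes of norm at most $r_0$. Thus $\|\nabla h_D-\beta\|\le r_0$ almost everywhere on the set.

In all cases $\|\nabla h_D-\beta\|\le2\tau$ almost everywhere, and $2\tau\le C\Xi$ when $r_0\ge\eta/2$. Therefore

$$\|\tilde\beta_\eta-\beta\|\le C\Xi+2\tau P_u(|u^T\beta|\ge\eta/2).\qquad∎$$

**Proof of Theorem 1.** Put $\rho=d/(np)$, so that $\rho\asymp d/n+d^2/(n\mu)^2$. Proposition 1 and Lemma D.2 give the lower bound under (2). It remains to construct $\mu$-GDP estimators. We may pass to a subsequence on which one of the following two cases holds. Let $\zeta\sim N(0,I_d)$.

*Case 1: $n\mu/d$ is bounded.* Then $\kappa\to\infty$, and $\rho\sim2\pi d^2/(n\mu)^2$ is bounded away from zero. Release

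$$\hat\beta=\frac{\tau^2}{\tau^2+\rho}\Big\{\tilde\beta_\eta(D)+\frac\Delta\mu\zeta\Big\}.$$

By Proposition 2, this is $\mu$-GDP, $E\|\tilde\beta_\eta-\beta\|^2\to0$, and $d\Delta^2/\mu^2\sim(2L_\eta/\pi)^2\rho$. Its risk is at most $\{(2L_\eta/\pi)^2+o(1)\}R^0(\tau,\rho)$. Let $\eta\to0$.

*Case 2: $n\mu/d\to\infty$.* Then $\rho\to0$ and $R^0(\tau,\rho)\sim\rho$. Fix $\gamma\in(0,1)$. Compute $\tilde\beta_{3\tau}$ from $\lceil\gamma n\rceil$ observations and add Gaussian noise to make it $\mu$-GDP. Call the result $b$ and put $e=\beta-b$. By Proposition 2, $E\|e\|^4\le C\rho^2$.

Let $\tilde x=\sqrt d\,x/\|x\|$ and $\omega=E\|x\|/\sqrt d$. Then $E\tilde xx^T=\omega I_d$ and $\omega\to1$. Using the remaining $n_1$ observations, release

$$\hat\beta=b+\frac1{n_1p\omega}\Big\{\sum_i\tilde x_i\psi_a(y_i-x_i^Tb)+\frac{2a\sqrt d}\mu\zeta\Big\}.$$

The two stages use disjoint observations and each is $\mu$-GDP, so $\hat\beta$ is $\mu$-GDP.

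The function $\bar\psi(w)=E\psi_a(w+Z)$ satisfies $\bar\psi(0)=0$, $\bar\psi'(0)=p$ and $|\bar\psi''|\le C\min(a,1)\le Cp$. Hence the bias of $\hat\beta$ given $b$ has norm at most $C\|e\|^2$. Also, $|\psi_a(sZ)|\le s|\psi_a(Z)|$ for $s\ge1$. It follows that

$$E\|\hat\beta-\beta\|^2\le C\rho^2+\frac{(1+E\|e\|^2)\,d\,E\psi_a(Z)^2}{n_1p^2\omega^2}+\frac{4a^2d^2}{n_1^2p^2\omega^2\mu^2}.$$

By (4), this is at most $\{(1-\gamma)^{-2}+o(1)\}\rho$. Let $\gamma\to0$. ∎

## Appendix B

This appendix proves Theorem 4 and the lower bounds in Theorem 2. Throughout, $n\asymp d^2$.

For a transcript $\Pi$, put $f_i(\beta)=E_\beta q_i(\pi,z_i)$ evaluated at $\pi=\Pi$, and $g_i=\nabla\log f_i(\beta)$. Given $(\beta,\Pi)$, the observations are independent, with densities $q_i/f_i$ relative to their original law. Hence

$$g_i=E(x_i\epsilon_i\mid\beta,\Pi),\qquad \nabla^2f_i/f_i=E\{(\epsilon_i^2-1)x_ix_i^T\mid\beta,\Pi\},\tag{11}$$

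and $\|g_i\|\le e^\alpha$. Let $P=I_d-\beta\beta^T/\tau^2$.

### B.1. Discarding a few directions

**Lemma B.1.** *Let $V$ be a subspace of dimension $O(\log d)$ that is determined by $(Y,\Pi)$, and let $Q$ be the projection onto $V^\perp$. Then*

$$J(\Pi)\le\tau^{-2}+d^{-2}\sum_iE\|QPg_i\|^2+o(1).$$

**Proof.** Given $(Y,\Pi)$, the density of $\beta$ on the sphere is proportional to $e^U$, where

$$U=(d/t)Y^T\beta+\sum_i\log f_i(\beta).$$

Put $\lambda=(d-1+\beta^T\nabla U)/\tau^2$ and $S=\nabla U-\lambda\beta$. The derivative of $S$ in a tangent direction $w$ is

$$P\nabla^2Uw-\lambda w-\beta(w^T\nabla U)/\tau^2.$$

Applying the identity (16) of Lemma D.2 with $F=QS$ therefore gives

$$E\|QS\|^2=E\{\lambda\operatorname{tr}(PQ)+\tau^{-2}\beta^TQP\nabla U-\operatorname{tr}(PQP\nabla^2U)\}.\tag{12}$$

By (11), $E\lambda=(d-1)/\tau^2+d/t$ and $E|\lambda|+E\|\nabla U\|=O(d^{3/2})$. Moreover, $\operatorname{tr}(PQ)=d-O(\log d)$.

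Next, $\nabla^2U=H-\sum_ig_ig_i^T$, where $H=\sum_i\nabla^2f_i/f_i$. By (11) and Lemma D.1, $E\operatorname{tr}H=0$ and $E\|H\|=O(d^{3/2})$. The matrix $I_d-PQP$ has rank $O(\log d)$ and norm at most one, so $E\operatorname{tr}(PQPH)=O(d^{3/2}\log d)$.

Let $j=\tau^{-2}+d^{-2}\sum_iE\|QPg_i\|^2$, which is bounded. Then (12) becomes

$$E\|QS\|^2=d^2\{t^{-1}+j+o(1)\}.$$

Now apply (16) with $F=Q(\beta-m)$, where $m=E(\beta\mid Y,\Pi)$. By Cauchy–Schwarz,

$$E\|\beta-m\|^2\ge\frac{1-O(\log d/d)}{t^{-1}+j+o(1)}.$$

Brown's identity states that $E\|\beta-m\|^2=t-t^2J(\Pi)$. Since $\log d/(dt)\to0$, it follows that $J(\Pi)\le j+o(1)$. ∎

### B.2. Diffuse directions act as noise

The next lemma is a version, for scores, of the fact that most projections of a diffuse vector are nearly Gaussian (Diaconis and Freedman, 1984).

Fix an orthogonal projection $Q$. For $\beta\in S^{d-1}(\tau)$, put

$$e=Q\beta,\qquad s=(1+\|e\|^2)^{1/2},\qquad G=\{y-x^T(\beta-e)\}/s .$$

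Let $\bar E_\beta$ denote expectation when $y$ is generated so that $x\sim N(0,I_d)$ and $G\sim N(0,1)$ are independent.

**Lemma B.2.** *Let $\nu$ be a probability measure on the sphere with $\|\int ee^Td\nu\|\le\delta$. Let $1\le q(x,y)\le e^\alpha$ and $f(\beta)=E_\beta q$.*

*(a) If $|\chi|\le1$, then*

$$\int\left|\frac{E_\beta\{q\chi(G)\}}{E_\beta q}-\frac{\bar E_\beta\{q\chi(G)\}}{\bar E_\beta q}\right|d\nu\le C\delta^{1/4}.$$

*(b) There are scalars $|\lambda_\beta|\le C$ and vectors $\varrho_\beta$ with $\int\|\varrho_\beta\|^2d\nu\le C\delta^{1/4}$ such that*

$$Q\nabla\log f(\beta)=\frac{\bar E_\beta(qG\,Qx)}{s\,\bar E_\beta q}+\lambda_\beta e+\varrho_\beta .$$

*The constants depend only on $\alpha$ and $\tau$.*

**Proof.** Write $r_\beta=y-x^T(\beta-e)$ and $w=x^Te$. Let $E_Q$ denote integration over $Qx$, with $y$ and $(I_d-Q)x$ fixed. Then $r_\beta$ is fixed under $E_Q$.

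Let $k(z)=z\varphi(z)$, and define

$$F_\beta=k(r_\beta-w)-E_Qk(r_\beta-w),\qquad\dot F_\beta=-k'(r_\beta-w).$$

We have $\nabla f=E_x\int q\,x\,k(r_\beta-w)\,dy$ and $E_Qk(r_\beta-w)=r_\beta s^{-3}\varphi(r_\beta/s)$. Therefore

$$Q\nabla f=s^{-1}\bar E_\beta(qG\,Qx)+e\,E_x\!\int q\dot F_\beta\,dy+\xi_\beta,\tag{13}$$

where

$$\xi_\beta=E_x\int q\,(F_\beta Qx-\dot F_\beta e)\,dy.$$

The first term in (13), the coefficient of $e$ and the left side are all bounded. Hence $\xi_\beta$ is bounded too.

Choose a unit vector $u$ in the range of $Q$ with $u^T\xi_\beta=\|\xi_\beta\|$, and put $A_\beta=(u^Tx)F_\beta-(u^Te)\dot F_\beta$. Use primes for quantities attached to a second parameter $\beta'$. Gaussian integration by parts gives

$$E_Q(A_\beta A_{\beta'})=(u^Tu')E_Q(F_\beta F_{\beta'})+(u^Te')(u'^Te)E_Q(\dot F_\beta\dot F_{\beta'}).$$

Since $\|e\|\le\tau$, we have $(E_Q\dot F_\beta^2)^{1/2}\le h(r_\beta)$ for a function $h(r)=Ce^{-r^2/C}$. The Gaussian covariance interpolation formula then gives

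$$|E_Q(F_\beta F_{\beta'})|\le|e^Te'|\,h(r_\beta)h(r_{\beta'}).$$

Consequently,

$$|E_Q(A_\beta A_{\beta'})|\le(|e^Te'|+\tau|u^Te'|)\,h(r_\beta)h(r_{\beta'}).$$

The first factor has $\nu\otimes\nu$-integral at most $2\tau\sqrt\delta$. Also, $E_x\int(1+y^2)h(r_\beta)^2dy\le C$. Cauchy–Schwarz with weight $1+y^2$ now yields

$$\int\|\xi_\beta\|\,d\nu=E_x\int q\Big(\int A_\beta\,d\nu\Big)dy\le C\Big\{E_x\int(1+y^2)\Big(\int A_\beta\,d\nu\Big)^2dy\Big\}^{1/2}\le C\delta^{1/4}.$$

For part (a), use the same argument with $k=\varphi$ and $A_\beta=\pm\chi(r_\beta/s)F_\beta$, choosing the sign separately for each $\beta$. Only the covariance bound is needed, and it gives

$$\int|E_\beta\{q\chi(G)\}-\bar E_\beta\{q\chi(G)\}|\,d\nu\le C\delta^{1/4}.$$

Apply this also with $\chi=1$. Both denominators in (a) are at least one, so (a) follows.

For (b), divide (13) by $f$ and replace $f$ by $\bar E_\beta q$ in the first term. The remainder is bounded and has $L^1(\nu)$ norm at most $C\delta^{1/4}$. This proves (b). ∎

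### B.3. Proof of Theorem 4

Put $\delta=1/\log d$. Let $V_k$ be the span of the eigenvectors of $E(\beta\beta^T\mid\Pi_k)$ with eigenvalue greater than $\delta$. Then $\dim V_k\le\tau^2\log d$. Let $Q_k$ project onto $V_k^\perp$, and put $s_k^2=1+\|Q_k\beta\|^2$.

For $i\in I_k$, Lemma B.2 applies conditionally on $\Pi_k$, with projection $Q_k$ and $q=q_i$. Let

$$v_i=\bar E_\beta(q_iG\,Q_kx)/\bar E_\beta q_i .$$

Apply Lemma B.1 with $V=V_1+\dots+V_K+\operatorname{span}(Y)$. For the associated projection $Q$, we have $QQ_k=Q$ and $\|Q\beta\|\le\|\beta-Y\|$. Lemma B.2(b) therefore gives

$$\|QPg_i\|\le\|v_i\|/s_k+\|\varrho_i\|+C\|\beta-Y\|,$$

where $E\|\varrho_i\|^2\le C\delta^{1/4}$. Since $E\|\beta-Y\|^2=t\to0$,

$$J(\Pi)\le\tau^{-2}+d^{-2}\sum_k\sum_{i\in I_k}E(s_k^{-2}\|v_i\|^2)+o(1).\tag{14}$$

We first bound the average of $\|v_i\|^2$. Let $u_i$ be a unit vector in the range of $Q_k$ with $u_i^Tv_i=\|v_i\|$. Define

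$$L_i(z_1,z_2)=\bar E_\beta(q_i\mid u_i^Tx=z_1,\ G=z_2)/\bar E_\beta q_i .$$

Then $L_i\in\mathcal L_\alpha$ and $\theta(L_i)=\|v_i\|$. Consider the probability measure on $\mathcal L_\alpha$ given by

$$\varpi_d(\cdot)=\frac{E\big[s_k^{-2}|I_k|^{-1}\sum_{i\in I_k}1\{L_i\in\cdot\}\big]}{Es_k^{-2}} .$$

Let $\chi$ be bounded and Lipschitz, and put $G_i=(\epsilon_i+x_i^TQ_k\beta)/s_k$. By Lemma B.2(a), $\iint\chi(z_2)L_i(z_1,z_2)\varphi(z_1)\varphi(z_2)\,dz_1dz_2$ differs from $E\{\chi(G_i)\mid\beta,\Pi_k\}$ by $o(1)$ in $L^1$, uniformly in $i$.

Each $G_i$ is the projection of $(x_i,\epsilon_i)$ on the same unit vector. By symmetrization and contraction,

$$E\sup_{\|w\|=1}\Big||I_k|^{-1}\sum_{i\in I_k}\chi\{w^T(x_i,\epsilon_i)\}-E\chi(Z)\Big|\le C\sqrt{d/|I_k|}\to0 .$$

The weight $s_k^{-2}$ lies between $(1+\tau^2)^{-1}$ and $1$. It follows that every weak limit point of $\varpi_d$ is balanced. By compactness and (5),

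$$\sum_{i\in I_k}E(s_k^{-2}\|v_i\|^2)\le|I_k|\{c(\alpha)+o(1)\}Es_k^{-2}.\tag{15}$$

It remains to bound $Es_k^{-2}$. Given $\Pi_k$, integrate the vector field $Q_kY/\|Q_kY\|^2$ by parts against the density of $Y$. Its divergence is $(d-\dim V_k-2)/\|Q_kY\|^2$. Cauchy–Schwarz then gives Hardy's inequality,

$$E\|Q_kY\|^{-2}\le\{1+o(1)\}J(\Pi_k).$$

The function $r\mapsto(1+r^2)^{-1}$ is Lipschitz and $\Lambda$ is increasing and concave. Hence

$$Es_k^{-2}\le E\Lambda(\|Q_kY\|^{-2})+o(1)\le\Lambda\{J(\Pi_k)\}+o(1).$$

Combining this with (14) and (15) proves the theorem. ∎

### B.4. The lower bounds in Theorem 2

Let $j=\limsup J(\Pi)$ for any sequence of protocols. By (7), the lower limit of the maximum risk is at least $1/j$.

*Fully interactive protocols.* Theorem 4 with $K=1$ and $\Pi_1=\Pi$ gives $j\le\tau^{-2}+\Lambda(j)/\rho$. The right side is concave in $j$ and positive at zero. By (1), its unique positive fixed point is $1/R_r(\tau,\rho)$. Hence $j\le1/R_r(\tau,\rho)$.

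*Non-interactive protocols.* Divide the individuals into $K$ nearly equal groups. Let $\Pi_k$ consist of the public randomness and the messages of group $k$. Theorem 4 applied to $\Pi_k$ alone gives $\limsup J(\Pi_k)\le\tau^{-2}+1/(\rho K)$. Applied to $\Pi$, it then gives

$$j\le\tau^{-2}+\rho^{-1}\Lambda\{\tau^{-2}+1/(\rho K)\}.$$

As $K\to\infty$, the right side tends to $\tau^{-2}+1/\{\rho(1+\tau^2)\}$.

*Sequential protocols.* Use $K$ consecutive, nearly equal groups, and let $\Pi_k$ be the transcript up to the end of group $k$. Put $j_k=\limsup J(\Pi_k)$ and

$$b_k=\tau^{-2}+(\rho K)^{-1}\sum_{l\le k}\Lambda(j_l).$$

Theorem 4 gives $j_k\le b_k$, so $b_k-b_{k-1}\le\Lambda(b_k)/(\rho K)$. The function $\Psi(b)=b+\log b$ is concave and has derivative $1/\Lambda(b)$. Therefore

$$\Psi(b_k)-\Psi(b_{k-1})\le\frac{\Lambda(b_k)}{\rho K\Lambda(b_{k-1})}\le\frac{b_k}{\rho Kb_{k-1}}\le\frac1{\rho K}\Big(1+\frac{\tau^2}{\rho K}\Big).$$

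Sum over $k$ and let $K\to\infty$. This gives $\Psi(j)\le\Psi(\tau^{-2})+1/\rho$, which says that $j\le1/R_s(\tau,\rho)$. ∎

## Appendix C

This appendix proves Proposition 3 and the upper bounds in the local model. The protocols are orthogonally equivariant, so their risks are constant on the sphere. We always project the final estimate onto the ball of radius $\tau$. Upper bounds on the loss in probability then give upper bounds on the risk.

### C.1. Proof of Proposition 3

A point mass at $L(z_1,z_2)=1+\tanh(\alpha/2)\operatorname{sgn}(z_1z_2)$ is balanced and has $\theta(L)=(2/\pi)\tanh(\alpha/2)$. This gives the lower bound.

Every $L\in\mathcal L_\alpha$ takes values in an interval of length at most $e^\alpha-1$. Since $EZ_1Z_2=0$ and $E|Z_1Z_2|=2/\pi$, we have $|\theta(L)|\le(e^\alpha-1)/\pi$. This also settles the limit as $\alpha\to0$.

Under $L$, the conditional law of the first coordinate given the second has Kullback–Leibler divergence at most $\alpha$ from $N(0,1)$. Its mean is therefore at most $\sqrt{2\alpha}$ in absolute value. Hence $\theta(L)^2\le2\alpha E\{Z_2^2L(Z_1,Z_2)\}$, and averaging under a balanced measure gives $c(\alpha)\le2\alpha$.

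For large $\alpha$, put $\alpha_1=\alpha-\sqrt\alpha$ and choose $z_0$ with $e^{\alpha_1}P(Z>z_0)=\alpha_1$. Let $\ell$ be the probability density with respect to $N(0,1)$ that is proportional to

$$1+(e^{\alpha_1}-1)1\{z>z_0\}.$$

If $T$ has this law, then $\theta_0:=ET\sim\sqrt{2\alpha}$ and $ET^2\sim2\alpha$.

Let $W$ equal $\psi_B(Z_2)$ plus Laplace noise of scale $2B/\sqrt\alpha$, where $B=\alpha^{1/4}$. Take $L(z_1,z_2)$ to be $\ell(z_1)$ times the density of $Z_2$ given $W$ with respect to $N(0,1)$. This random density belongs to $\mathcal L_\alpha$, its law is balanced, and $\theta(L)=\theta_0E(Z_2\mid W)$. Since $E(W-Z_2)^2\to0$, we obtain $c(\alpha)\ge\{2-o(1)\}\alpha$. ∎

### C.2. The upper bounds in Theorem 2

Let $\varpi$ attain (5). Choose jointly measurable versions of the densities for which the ratio bound holds everywhere.

On input $(x,g)$, the randomizer releases $(L,u)$ with density $L(u^Tx/\|x\|,g)$ with respect to $\varpi\otimes N(0,I_d)$. Because $\varpi$ is balanced, this integrates to one for almost every $g$. Exceptional inputs are replaced by a fixed valid input. The randomizer is $\alpha$-private.

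Put $h=\theta(L)u$. Then

$$E(h\mid x,g)=\frac{x}{\|x\|}\,\phi(g),\qquad \phi(g)=\int\theta(L)\,E\{Z_1L(Z_1,g)\}\,d\varpi(L).$$

The function $\phi$ is bounded, and $E\{Z\phi(Z)\}=c(\alpha)$.

Suppose that $b$ is public and that $e=\beta-b$ satisfies $\|e\|^2\to R$ in probability, where $R>0$ is known. Take $m$ new individuals, with $d^2/\{mc(\alpha)\}\to\rho'$. Each applies the randomizer to $x_i$ and $g_i=(y_i-x_i^Tb)/\sqrt{1+R}$. Define

$$\hat e=\frac{\sqrt{d(1+R)}}{mc(\alpha)}\sum_ih_i .$$

Condition on $b$. The law of $g_i$ converges to $N(0,1)$ in total variation. It follows that

$$\sqrt d\,Eh_i=\frac{c(\alpha)\,e}{\sqrt{1+R}}+o(1),\qquad E\|h_i\|^2=\{c(\alpha)+o(1)\}d .$$

The output density is at most $e^\alpha$, so $\|\operatorname{Cov}(h_i)\|=O(1)$ and $E\|h_i\|^4=O(d^2)$. Chebyshev's inequality now gives

$$\|\hat e-e\|^2\to\rho'(1+R),\qquad e^T(\hat e-e)\to0$$

in probability. Therefore $b'=b+R\hat e/\{R+\rho'(1+R)\}$ satisfies $\|b'-\beta\|^2\to R'$ in probability, where

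$$\frac1{R'}=\frac1R+\frac1{\rho'(1+R)} .$$

One step from $b=0$ with $\rho'=\rho$ proves the non-interactive upper bound.

With $K$ consecutive groups, take $\rho'=K\rho$. The reciprocal errors then follow Euler's scheme for $j'=\Lambda(j)/\rho$ on $[0,1]$, with $j(0)=\tau^{-2}$. The solution satisfies $j(1)=1/R_s(\tau,\rho)$. Letting $K\to\infty$ proves the sequential upper bound. ∎

### C.3. Proof of Theorem 3

The lower bound is part of Theorem 2. For the upper bound, fix $K$ and take $\ell$, $\theta_0$ and $B$ from Section C.1. Define

$$R_0=\tau^2,\qquad R_{k+1}=R^0\{\tau,\rho(1+R_k)\}.$$

This sequence decreases to $R_r(\tau,\rho)$.

Let $\hat x_i=x_i/\|x_i\|$. Individual $i$ first releases $u_i$ with density $\ell(u^T\hat x_i)$ with respect to $N(0,I_d)$. Set $b_0=0$. In round $k=0,\dots,K-1$, the same individual releases $r_{ki}$, equal to $\psi_B(y_i-x_i^Tb_k)$ plus fresh Laplace noise of scale $2BK/\sqrt\alpha$. The public estimate is updated by

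$$b_{k+1}=\frac{\tau^2}{\tau^2+\rho(1+R_k)}\Big(b_k+\frac{\sqrt d}{n\theta_0}\sum_ir_{ki}u_i\Big).$$

The protocol is $\alpha$-private by composition.

Write $\approx$ for equality up to an error that vanishes in probability as $d\to\infty$ and then $\alpha\to\infty$. Put $e_k=\beta-b_k$ and $r_k=(r_{k1},\dots,r_{kn})^T$. We show by induction that $\|e_k\|^2\approx R_k$. Assume this for $k$.

*Residuals.* For $w$ in a bounded set, consider

$$\Big[n^{-1}\sum_i\{|w^T(x_i,\epsilon_i)|-B\}_+^2\Big]^{1/2}.$$

This is $O(n^{-1/2})$-Lipschitz in the Gaussian data and $O_P(1)$-Lipschitz in $w$. Gaussian concentration and a net of size $e^{O(d)}$ show that it is uniformly $\approx0$, because $d=o(n)$ and $B\to\infty$. The Laplace variance also tends to zero as $\alpha\to\infty$. With Lemma D.1, we get

$$n^{-1/2}\|r_k-Xe_k-\epsilon\|\approx0,\qquad n^{-1}\|r_k\|^2\approx1+R_k .$$

*Signal.* Write $u_i=T_i\hat x_i+\zeta_i$. The $T_i$ are independent copies of $T$, independent of the data. Given the data and the $T_i$, the $\zeta_i$ are independent $N(0,I_d-\hat x_i\hat x_i^T)$ vectors.

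Let $H$ be the $d\times n$ matrix with columns $\sqrt d\,T_i\hat x_i/(n\theta_0)$. Since $\max_i|\,\|x_i\|/\sqrt d-1|\to0$ in probability, Lemma D.1 applied to the vectors $(x_i,\epsilon_i)$ gives

$$\|HX-I_d\|\to0,\qquad\|H\epsilon\|\to0,\qquad n\|H\|^2\to ET^2/\theta_0^2\approx1.$$

Hence $\|b_k+Hr_k-\beta\|\approx0$.

*Noise.* Put $w_k=\sum_ir_{ki}\zeta_i$, and condition on the data, the $T_i$ and all Laplace variables. Then $r_k$ is a function of $w_0,\dots,w_{k-1}$. The conditional law of $w_k$ given these vectors is therefore the Gaussian conditional law computed with $r_0,\dots,r_k$ held fixed. The relevant covariance blocks are

$$(r_j^Tr_l)I_d-\sum_ir_{ji}r_{li}\hat x_i\hat x_i^T .$$

For fixed $\alpha$, the second term has operator norm $O_P(n\log^2n/d)=o_P(n)$. The fresh Laplace noise keeps each $r_j$ at a distance of order $\sqrt n$ from the span of its predecessors. So the matrix $(r_j^Tr_l/n)$ and its inverse are bounded in probability.

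Write $r_k=\sum_{j<k}\gamma_jr_j+r_k^\perp$, with $r_k^\perp$ orthogonal to the earlier residuals. It follows that the conditional mean of $w_k$ is $\sum_{j<k}\gamma_jw_j+o_P(\sqrt{nd})$, and that its conditional covariance is $\|r_k^\perp\|^2I_d+o_P(n)$ in operator norm. Induction on $k$ gives, for $j\le k$,

$$w_j^Tw_k=d\,r_j^Tr_k+o_P(nd),\qquad\beta^Tw_k=o_P(\sqrt{nd}).$$

By (6) and Proposition 3, $d^2/(n\theta_0^2)\approx\rho$. Thus $N_k=\sqrt d\,w_k/(n\theta_0)$ satisfies $\|N_k\|^2\approx\rho(1+R_k)$ and $\beta^TN_k\approx0$.

Combining the signal and noise terms,

$$b_{k+1}\approx\frac{\tau^2}{\tau^2+\rho(1+R_k)}(\beta+N_k),$$

and so $\|e_{k+1}\|^2\approx R_{k+1}$. This completes the induction. Let $K\to\infty$. ∎

## Appendix D

**Lemma D.1.** *For fixed $w\in\mathbb R^n$ and $\lambda\ge0$, with probability at least $1-2e^{-\lambda}$,*

$$\Big\|\sum_iw_i(x_ix_i^T-I_d)\Big\|\le C\{\|w\|\sqrt{d+\lambda}+\|w\|_\infty(d+\lambda)\}.$$

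**Proof.** Apply Bernstein's inequality to $\sum_iw_i\{(u^Tx_i)^2-1\}$. Then take a union bound over a $1/4$-net of the unit sphere with at most $9^d$ points. ∎

The last lemma contains a spherical form of the van Trees inequality (Gill and Levit, 1995).

**Lemma D.2.** *Suppose that $\beta$ has density proportional to $e^U$ on $S^{d-1}(\tau)$, with $U$ smooth. Put $P=I_d-\beta\beta^T/\tau^2$ and $S=P\nabla U-(d-1)\beta/\tau^2$. For every smooth vector field $F$,*

$$E\{\operatorname{tr}(P\nabla F)+F^TS\}=0.\tag{16}$$

*Consequently, every estimator based on a mechanism $M$ satisfies*

$$\sup_{\beta\in S^{d-1}(\tau)}E_\beta\|\hat\beta-\beta\|^2\ge\Big\{\frac1{\tau^2}+\frac{\sup_\beta I(\beta)}{(d-1)^2}\Big\}^{-1}.$$

**Proof.** The identity (16) is the divergence theorem on the sphere, applied to the tangent field $e^UPF$.

For the second claim, give $\beta$ the uniform prior and condition on $M$. Then $U$ is the log-likelihood of $M$, which is smooth by differentiation under the Gaussian integral. Taking $F=\beta-\hat\beta$ in (16) gives $E\{(\hat\beta-\beta)^TS\}=d-1$. The two terms of $S$ are orthogonal, so $E\|S\|^2\le(d-1)^2/\tau^2+\sup_\beta I(\beta)$. The Cauchy–Schwarz inequality completes the proof. ∎
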